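# Active Learning Without a Concept Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Hanneke and Vaughan proved that on any class of finite VC dimension, active learning needs asymptotically fewer labels than passive learning. Their proof and its successors build the active learner out of the class. We show that the class is not needed. A single polynomial-time reduction, which treats a passive learning algorithm as a black box, lowers the algorithm's sample complexity by an unbounded factor, up to a small additive term. It does so under every distribution, for every target on which the algorithm has a distribution-independent rate of convergence, however slow. We also determine when such savings are available to a learner that must decide for itself when to stop. For linear separators in the plane they are not, even if the stopping rule only has to be correct in the limit.

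## 1 Introduction

An active learner chooses which examples in a large unlabeled pool should be labeled. The basic question is whether this freedom saves labels. Balcan, Hanneke and Vaughan [2] gave a general answer. If the target belongs to a class of finite VC dimension, then for every passive algorithm there is an active one whose sample complexity is of strictly smaller order on every nontrivial target.

Someone who owns a passive algorithm and wants these savings faces two obstacles. The first is that the active learner of [2] is tailored to the distribution and to the class. Hanneke [9] removed the dependence on the distribution, but his method still has to decide which sets the class can shatter. Many learning algorithms come with no such class. They output hypotheses of unbounded complexity, and nobody knows exactly which targets they learn.

The second obstacle is raised in [2] itself: the theorem does not say how many labels to buy. No stopping rule that is valid at every accuracy can realize the savings. This leaves open the possibility of a rule that is valid at all sufficiently small error levels, which would suit an asymptotic theorem.

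We remove the first obstacle and prove that the second cannot be removed in general.

### 1.1 A Simple Example: Pretending a Label Is Positive

Consider intervals on $[0,1]$, and suppose that every label seen so far is negative. Any new point could still be positive, so it seems that no label can be inferred.

Now pick an unlabeled point $z$ and *pretend* that it is positive. An interval cannot produce the pattern $+,-,+$. So every point separated from $z$ by a known negative example is forced to be negative, and this covers most points. The premise is probably false, but the conclusions are correct unless there is a real interval elsewhere. If there is one, an occasional audit will find a positive example, after which the same error cannot recur.

This argument uses only the fact that one labeling of any three points is impossible. A black box supplies a fact of the same kind. On any sufficiently long list of points there is a labeling from which it generalizes badly. If it learns the target, that labeling is not the true one.

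### 1.2 Our Results

- **One reduction for all learners.** A single reduction turns a passive sample complexity $S(\epsilon)$ into an active sample complexity $o(S(\epsilon/3))$, plus a small additive term (Theorem 1). It is told nothing about a class, a dimension, a rate or a distribution. Its running time is polynomial in the label budget, with an exponent that does not depend on the problem.
- **Any rate gives $o(1/\epsilon)$.** However slow the rate of the black box, $o(1/\epsilon)$ labels suffice (Corollary 1).
- **A finite-sample version.** From a learner that needs $s$ examples to reach constant error, we can label an infinite stream while requesting a $1/K$ fraction of its labels, with $O(sK\log K)$ wrong labels in total. With an oracle for empirical risk minimization, a similar guarantee holds in time polynomial in all parameters (Theorem 2).
- **Stopping.** An eventually valid stopping rule exists exactly when the class splits into countably many *closed* subclasses that can be learned verifiably (Theorem 3). For linear separators in the plane, under one fixed distribution, no such rule uses $o(1/\epsilon)$ labels on all targets (Theorem 4).

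## 2 Background and Notation

Let $D$ be a distribution on $\mathcal X$, let $h^*:\mathcal X\to\{-1,+1\}$ be the target, and write $\mathrm{er}_Q(h)=Q(h\ne h^*)$ and $\mathrm{er}=\mathrm{er}_D$. An active learner may examine any finite number of i.i.d. examples from $D$ and request the labels of some of them. An example is *fresh* if it has not been examined before. We make the usual measurability assumptions.

The *sample complexity* $S_B(\epsilon,\delta)$ of a passive algorithm $B$ is the least $n_0$ such that, for every $n\ge n_0$, its output on $n$ random labeled examples has error at most $\epsilon$ with probability at least $1-\delta$. For an active learner, replace $n$ by the label budget $t$. As in [2], these quantities depend on $h^*$ and $D$, and asymptotic notation refers to $\epsilon\to0$ with everything else fixed.

We use three standard facts. In the first two, $U\subseteq\{-1,+1\}^m$ shatters no $k$ coordinates, and an *edge* is a pair of members of $U$ that differ in exactly one coordinate.

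- **(F1)** If $m\ge k$, then $|U|\le(em/k)^k$ (Sauer's lemma, see [6]).
- **(F2)** The edges can be oriented so that every out-degree is at most $k$. In particular there are at most $k|U|$ edges [12].
- **(F3)** There is a universal $\kappa$ such that, for any class $C$ of VC dimension $d\ge1$, points $z_i$, reals $b_i$ and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_{h\in C}\sum_i\sigma_ib_ih(z_i)\le\kappa\Big(d\sum_ib_i^2\Big)^{1/2}.$$
This is Dudley's entropy bound, applied with the measure that gives $z_i$ weight proportional to $b_i^2$ [14].

### 2.1 Black Boxes and Their Rates

A *black box* returns a classifier for every finite list of labeled examples, whether or not the labels are correct. It may use random bits. These are supplied by the caller, and their number is bounded in terms of the length of the list. In running times, a call on $n$ examples counts as $n$ steps, and evaluating a returned classifier counts as one.

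**Definition 1.** *A black box $A$ **has a rate** on $h^*$ if there is a sequence $R(n)\to0$ with the following property. For every countably supported distribution $Q$ and all sufficiently large $n$, the output $h$ of $A$ on $n$ correctly labeled examples from $Q$ satisfies $\mathbb P(\mathrm{er}_Q(h)>R(n))\le1/4$.*

The sequence $R$ may depend on $h^*$ and may decrease arbitrarily slowly. The meaning of "sufficiently large" may depend on $Q$. Every PAC learner, proper or not, has a rate on every target in its class. So does structural risk minimization over a countable union of VC classes. So does every learner with a universal rate in the sense of [5], and such a learner exists for each class with no infinite VCL tree.

### 2.2 Earlier Work

The following table compares Theorem 1 with the closest results.

| Result | The active learner is given | Assumption | Improves on |
|---|---|---|---|
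| Balcan, Hanneke, Vaughan [2] | the class and $D$ | finite VC dimension | any passive algorithm |
| Hanneke [9] | the class | finite VC dimension | any passive algorithm |
| Hanneke, Karbasi, Moran, Velegkas [10] | the class | no infinite VCL tree | the rate $1/\epsilon$ |
| Theorem 1 | black-box access only | Definition 1 | any passive algorithm |

Several of our tools are borrowed. The plan of inferring labels, passing them to a passive algorithm and choosing among the results by pairwise comparisons is from [2, 9]. Forbidden patterns, and the construction of one bad distribution from a sequence of finite ones, are from [5]. There the patterns are computed from the class, whereas we extract them from a learner. The link between learning and refuting random labels is studied in [13].

Our judges in Section 4 follow Goel, Hanneke, Moran and Shetty [7], who bound the mistakes of an abstaining predictor by a potential defined through random unlabeled points; see also [3, 16]. Those works assume a known class. So do the bracketing theorem of [1] and the study of mistakes versus queries in [11]. Adding randomly labeled points to empirical risk minimization, and the stability this produces, come from smoothed online learning [4, 8].

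On the question of stopping, Yang, Hanneke and Carbonell [15] showed that $o(1/\epsilon)$ labels suffice when the target is drawn from a known prior. Theorem 4 shows that asymptotic validity is no substitute for the prior.

## 3 Strict Improvements from a Black Box

The reduction takes two black boxes. It uses $A$ to infer labels, and $B$ is the algorithm to be improved. The main case is $B=A$, but nothing is assumed about $B$.

**Theorem 1.** *There is a single active learning algorithm $W$, given only a label budget $t$ and access to black boxes $A$ and $B$, with the following property. For every target $h^*$ on which $A$ has a rate, every distribution $D$ and every $\delta\in(0,1)$,*
$$S_W(3\epsilon,\delta)\le o\big(S_B(\epsilon,\delta)\big)+O\big(\log(1/\epsilon)\big).$$
*For every integer $c\ge1$, a version of $W$ runs in time $O(t^{c+1}\log^2t)$ and satisfies the same bound with $O(\epsilon^{-1/c})$ in place of $O(\log(1/\epsilon))$.*

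The proof is in Appendix B. In the usual situation, where $S_B=\Omega(1/\epsilon)$, taking $c=2$ already gives a strict improvement.

Taking $A$ to be any of the learners listed in Section 2.1 extends the main theorem of [2], up to the additive term, to the corresponding classes of infinite capacity. The proof also gives the following, with no claim about running time.

**Corollary 1.** *There is a single active learning algorithm which, given access to a black box $A$, has sample complexity $o(1/\epsilon)$ for every target on which $A$ has a rate, every $D$ and every $\delta\in(0,1)$.*

Definition 1 refers to distributions other than $D$, and some condition of this kind is necessary. Appendix C shows that an $O(1/\epsilon)$ sample complexity under $D$ does not suffice, even together with consistency under every distribution.

## 4 Inferring the Labels of a Stream

The core of the reduction labels a stream $x_1,x_2,\dots$ of examples from $D$ while requesting few of the labels. It consults a *judge*. This is a randomized procedure that takes a labeled list $L$ and a point $x$, examines some fresh unlabeled examples, and *rules out* zero, one or both labels for $x$. It is *undecided* if it rules out neither. Write $\theta_L(x)$ for the probability that it is undecided, $p_L(x,y)$ for the probability that it rules out $y$, and $+$ for concatenation of lists.

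---

**Algorithm 1** The Labeling Procedure, with an integer parameter $K\ge2$.

Start with $L$ empty. In round $n=1,2,\dots$:

1. Run the judge $r_n=\lceil36\ln(n+1)\rceil$ times independently on $(L,x_n)$.
2. If more than a third of the runs are undecided, request the label of $x_n$.
3. Otherwise guess the label that was ruled out less often, breaking ties arbitrarily. With probability $1/(2K)$, audit the guess by requesting the label. If the audit finds an error, append $(x_n,h^*(x_n))$ to $L$.
4. Output the requested label if there is one, and the guess otherwise.

---

**Theorem 2.** *In each of the following cases there is a judge such that, for every $D$, Algorithm 1 requests the label in each round with probability at most $1/K$, conditionally on the earlier rounds.*

*(a) Suppose we are given a black box $A$ and an integer $s$ such that, for every finitely supported $Q$, the expected error of $A$ on $s$ correctly labeled examples from $Q$ is at most $1/3$. Then the expected number of wrong labels in the entire infinite stream is at most $120\,sK\ln(40eK)+1$.*

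*(b) Suppose $h^*$ belongs to a class of known VC dimension $d\ge1$, and we are given an oracle for empirical risk minimization over it. Then the expected number of wrong labels is $O(dK^{3/2})$. Round $n$ makes $O(\log(n+1))$ oracle calls, on lists of expected length $O(dK)$.*

These bounds contain no constants that depend on the target or the distribution. By comparison, requesting a random $1/K$ fraction of the labels can leave order $dK\log n$ wrong labels after $n$ rounds.

Part (a) is optimal up to the factor $\log K$. Take $K\ge4$ and a uniformly random target on $d$ equally likely points, so that $s=O(d)$. In each of the first $dK/2$ rounds, with probability at least $1/4$ the current point's label has never been requested and is not requested now. So any procedure makes $\Omega(dK)$ errors in expectation.

Theorem 2 follows from the next lemma and the two judges constructed in Appendix A.

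**Lemma 1.** *Suppose there is a function $\Phi$ on labeled lists, with $\Phi(\emptyset)\le\Lambda$, for which the following holds almost surely. For every list $L$ of correctly labeled stream examples with distinct indices, and every further correctly labeled stream example $(x,y)$,*
$$\int\theta_L^2\,dD\le\frac1{20K},\qquad\Phi(L)\ge0,\qquad p_L(x,y)\le\Phi(L)-\Phi(L+(x,y)).$$
*Then Algorithm 1 requests each label with conditional probability at most $1/K$. The expected number of wrong guesses is at most $12K\Lambda+1$, and the expected final length of $L$ is at most $6\Lambda+1$.*

*Proof.* Let $r=r_n\ge25$. If more than $r/3$ runs are undecided, then at least $(r+1)(r-2)/9$ ordered pairs of distinct runs are both undecided. Given $L$ and $x_n$, the expected number of such pairs is $r(r-1)\theta_L(x_n)^2$. By Markov's inequality, Step 2 makes a request with probability at most $10\,\theta_L(x_n)^2$. Averaging over $x_n$ gives at most $1/(2K)$, and audits add at most $1/(2K)$.

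If a guess is made, at least two thirds of the runs ruled out some label. If it is wrong, at least a third of the runs therefore ruled out the true label $y$. Call a wrong guess *unlucky* if $p_L(x_n,y)<1/6$. By Hoeffding's inequality, round $n$ has an unlucky guess with probability at most $e^{-r_n/18}\le(n+1)^{-2}$. So the expected number of unlucky guesses is less than one.

The potential $\Phi(L)$ never increases, and each audited wrong guess that is not unlucky lowers it by at least $1/6$. There are thus at most $6\Lambda$ of these. Every guess is audited independently with probability $1/(2K)$, so the expected number of wrong guesses that are not unlucky is at most $12K\Lambda$. □

## 5 Deciding When to Stop

A *self-terminating* learner receives $\epsilon$ instead of a budget. Whatever the target, it almost surely halts after examining finitely many examples, and outputs a classifier $\hat h_\epsilon$. Let $M_\epsilon$ be the number of labels it requests.

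**Definition 2.** *A self-terminating learner is **valid** on $C$ at level $\delta$ if $\mathbb P(\mathrm{er}(\hat h_\epsilon)>\epsilon)\le\delta$ for every $h^*\in C$ and every $\epsilon$. It is **eventually valid** if, for each $h^*\in C$, this holds for all sufficiently small $\epsilon$.*

Validity is the stopping formulation of the verifiable sample complexity of [2]. Eventual validity is much weaker. For every VC class and every constant $K$, some eventually valid learner uses at most $1/(K\epsilon)$ labels. To see this, take a passive learner that needs $n=O(1/\epsilon)$ examples [12]. Run Algorithm 1 for $2n$ rounds with a large enough parameter, give up if the budget is exceeded, and pass the last $n$ examples to the passive learner. By Theorem 2, with probability tending to one the budget suffices and all of those labels are correct.

The question is whether an unbounded factor can be saved.

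### 5.1 Closed Decompositions

In [2], true sample complexity is explained by decomposing the class into countably many verifiable pieces. Stopping corresponds to decompositions whose pieces are closed in $C$ under the pseudometric $D(h\ne h')$.

**Theorem 3.** *Fix $D$ and a class $C$ of finite VC dimension.*

*(a) If a learner is eventually valid on $C$ at level $\delta$, then $C$ is a union of closed subclasses $C_1,C_2,\dots$ such that the learner, run with accuracy $\min\{\epsilon,1/n\}$, is valid on $C_n$ at level $\delta$.*

*(b) Conversely, let $C$ be a union of closed subclasses $C_n$, and let $\mathcal A_n$ be valid on $C_n$ at level $\delta$. Let $w(\epsilon)$ be integers tending to infinity arbitrarily slowly. There is a learner that is eventually valid on $C$ at every level $\delta'>\delta$. With probability tending to one, it requests $w(\epsilon)$ labels and then runs $\mathcal A_n$ for the least $n$ with $h^*\in C_n$.*

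*Proof.* (a) Let $C_n$ be the set of targets for which the failure probability is at most $\delta$ for all $\epsilon\le1/n$. These sets cover $C$. Suppose $h_i\in C_n$ and $h_i\to h\in C$, and fix $\epsilon\le1/n$. Run the learner on all these targets with the same examples and random bits. The run on $h$ examines finitely many examples, so the run on $h_i$ coincides with it with probability tending to one. An output at distance greater than $\epsilon$ from $h$ is at distance greater than $\epsilon$ from $h_i$ for all large $i$. By Fatou's lemma the failure probability for $h$ is at most $\delta$. Hence $C_n$ is closed.

(b) Request $w(\epsilon)$ random labels, and run $\mathcal A_n$ for the least $n$ such that some member of $C_n$ agrees with them. Let $n^*$ be least with $h^*\in C_{n^*}$. Each earlier subclass is closed, so it lies at positive distance from $h^*$. By uniform convergence, none of them contains a consistent classifier, with probability tending to one. □

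Thus, up to an arbitrarily small change in $\delta$, one can stop after $o(1/\epsilon)$ labels if and only if $C$ is a countable union of closed subclasses that are verifiably learnable with $o(1/\epsilon)$ labels. Without the word "closed", every VC class has such a decomposition [2, Appendix E].

### 5.2 A Lower Bound

**Theorem 4.** *There is a distribution $D$ on $\mathbb R^2$ with the following property. For every learner that is eventually valid at level $1/4$ on the class of linear separators, even one that knows $D$, there is a target for which $\epsilon M_\epsilon$ does not tend to zero in probability.*

*Proof.* We build a family of separators in which each member has arbitrarily small perturbations that are hard to find, and each perturbation is again such a member.

*Geometry.* Let $\Omega=\{(u,v):-1\le u\le2,\ u^2\le v\le4\}$. Let $\Gamma$ be the set of points $(u,u^2)$ with $u$ in the middle-thirds Cantor set, equipped with the Cantor measure. Let $I$ be one of the $2^n$ intervals at level $n\ge1$ of the Cantor construction. Write $\Gamma_I$ for the part of $\Gamma$ above $I$, and $c=c_I$ for the center of $I$. Put $w=w_I=3|I|/4$ and $\rho=\rho_I=w^2/200$. Define the affine maps
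$$\lambda_I(u,v)=w^2-(u-c)^2-(v-u^2),\qquad\phi_I(u,v)=\big(c+\rho u,\ c^2+w^2+2c\rho u+\rho^2v\big).$$
The strip $E_I=\{(u,v)\in\Omega:|u-c|<w\}$ contains both $\phi_I(\Omega)$ and $\Omega\cap\{\lambda_I>0\}$. The strips of one level are disjoint. We claim that
$$|\lambda_I|\ge w_I^2/4\quad\text{on }\Gamma\text{ and on }\phi_J(\Omega)\text{ for every }J\ne I.\tag{5.1}$$

On $\Gamma_I$ we have $\lambda_I\ge5w_I^2/9$, and on the rest of $\Gamma$ we have $\lambda_I\le-3w_I^2$. On $\phi_J(\Omega)$, the value of $\lambda_I$ is within $5\rho_J=w_J^2/40$ of $w_I^2-w_J^2-(c_I-c_J)^2$. This quantity has absolute value at least $\max\{w_I,w_J\}^2/3$ in each of the three possible cases:

- If $J\subsetneq I$, then $|c_I-c_J|+w_J\le7w_I/9$.
- If $I\subsetneq J$, then $w_I\le w_J/3$.
- If $I$ and $J$ are disjoint, then $|c_I-c_J|\ge2\max\{w_I,w_J\}$.

This proves (5.1).

*Targets and distribution.* Let $\mathcal L$ be the set of functions $\ell(u,v)=\alpha u+\beta-v$ with $|\alpha|,|\beta|\le3$. Since $\lambda_I(\phi_I(u,v))=-\rho^2v$, we have
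$$T_I\ell:=\rho^2\,\ell\circ\phi_I^{-1}=\lambda_I+\alpha\rho(u-c)+\beta\rho^2.$$
So $T_I$ maps $\mathcal L$ into itself and shrinks distances between coefficient vectors by at least half. Also $|T_I\ell-\lambda_I|\le7\rho<w^2/4$ on $\Omega$.

For a finite word $a=I_1\cdots I_j$, possibly empty, set $\ell_a=T_{I_1}\cdots T_{I_j}(-1-v)$ and $\phi_a=\phi_{I_1}\circ\dots\circ\phi_{I_j}$. For an infinite word, define $\ell_a$ as the limit along its prefixes. Let $h_a$ be the linear separator that is positive exactly where $\ell_a>0$.

Choose positive weights $\mu_a$ summing to one over the finite words. Let $D$ give weight $\mu_a$ to the image of the Cantor measure on $\phi_a(\Gamma)$. It is carried by the set $X=\bigcup_a\phi_a(\Gamma)$, which satisfies $X=\Gamma\cup\bigcup_J\phi_J(X)$. We need one property, for every finite word $a$, interval $I$ and finite or infinite word $b$:

> (∗) On $X$, the separators $h_a$ and $h_{aIb}$ disagree on all of $\phi_a(\Gamma_I)$ and agree outside $\phi_a(E_I)$.

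By definition $h_{Ib}=h_b\circ\phi_I^{-1}$. By (5.1), on $\Gamma$ and on $X\setminus\phi_I(X)$ it equals the sign of $\lambda_I$, whatever $b$ is. Since $h_\emptyset=-1$ on $\Omega$, this gives (∗) for the empty word $a$. If $a=Ja'$, the two separators agree on $X\setminus\phi_J(X)$, and on $\phi_J(X)$ the claim follows from (∗) for $a'$.

*Diagonalization.* Suppose that a learner is eventually valid and that $\epsilon M_\epsilon\to0$ in probability for every $h_a$ with $a$ finite. Fix such an $a$, take $n$ large, and put $\epsilon=\mu_a2^{-n}/4$. With probability at least $5/8$, the run on $h_a$ has error at most $\epsilon$ and makes at most $2^n/8$ requests.

In that case the requests touch at most an eighth of the $2^n$ disjoint sets $\phi_a(E_I)$ of level $n$. So there is an $I$ such that, with probability at least $\frac58\cdot\frac78>\frac12$, the run has error at most $\epsilon$ and requests no label in $\phi_a(E_I)$. On this event, by (∗), the run is the same for every target $h_{aIb}$. Each such target is at distance at least $4\epsilon$ from $h_a$. Hence, for every continuation $b$, the learner fails on $h_{aIb}$ at accuracy $\epsilon$ with probability greater than $1/2$.

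Start from the empty word, replace $a$ by $aI$, and repeat with increasing $n$. The result is an infinite word whose separator defeats the learner along a sequence $\epsilon\to0$. This contradicts eventual validity. □

The target exhibited by the proof lies in the countable family of finite words. On this family one budgeted learner has true sample complexity $O(1)$ [2, Section 5.1].

The theorem also shows that $K$ cannot be sent to infinity in Theorem 2. No procedure can, for all linear separators, label $n$ examples from $D$ correctly with probability tending to one using $o(n)$ requests. Such a procedure, followed by an $O(1/\epsilon)$ passive learner, would contradict Theorem 4. This is why the reduction in Theorem 1 tries many values of $K$ and compares the resulting classifiers.

## 6 Discussion and Open Questions

The asymptotic advantage of active learning does not depend on understanding the learning problem. If a program has a rate on the target, the advantage can be extracted from that program by running it on invented labels. What cannot always be extracted is the knowledge of when to stop. A user may ask for any constant saving and eventually obtain it, but an unbounded saving may be available only to a user who fixes the budget.

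Our results have two limitations. They concern noiseless labels. Also, although the running time in Theorem 1 has a fixed exponent, the budget at which the improvement begins may be enormous. In particular, the judge of Theorem 2(a) takes time exponential in $s$ and $K$.

**Open Questions:** Theorem 2(b) avoids this cost by using empirical risk minimization. Can the guarantee of Theorem 2(a), up to polynomial factors, be achieved in time polynomial in $s$, $K$ and $\log n$ per round? We do not know the answer even when the black box is a proper learner. It would also be useful to have a combinatorial description of the classes that satisfy the condition of Theorem 3 under every distribution.

# Appendix

## A Proof of Theorem 2

An *exclusion rule* is a map $g:\mathcal X^k\to\{-1,+1\}^k$. It is *sound* if, for $D^k$-almost every tuple, it differs from the labeling given by $h^*$.

**Lemma 2.** *From a sound exclusion rule of arity $k$ one can build a judge that satisfies the hypotheses of Lemma 1 with $\Lambda=k\ln(40eK)$. The work in one run of the judge, counting each evaluation of $g$ as one step, is bounded by a function of $k$, $K$ and $|L|$.*

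*Proof.* Call a labeled list *admissible* if no $k$ entries at distinct positions, taken in any order, carry the labeling that $g$ assigns to them. Sublists of admissible lists are admissible. For a tuple $Z$ of points, let $V_L(Z)$ be the set of labelings $\sigma$ of $Z$ for which $L+(Z,\sigma)$ is admissible. This set shatters no $k$ coordinates.

The judge draws a tuple $Z$ of $m=40kK$ fresh examples and picks $\sigma$ uniformly from $V_L(Z)$. It rules out $y$ if $L+(Z,\sigma)+(x,y)$ is not admissible. If $V_L(Z)$ is empty, it rules out both labels.

To bound indecision, fix $m+1$ points $z_1,\dots,z_{m+1}$ and put $U=V_L(z_1,\dots,z_{m+1})$. Let $e_i$ be the number of edges of $U$ in direction $i$. Suppose $z_i$ plays the role of $x$ and the other points form $Z$. Exactly $e_i$ members of $V_L(Z)$ leave the judge undecided, and $|V_L(Z)|\ge|U|/2$. So the judge is undecided with probability at most $2e_i/|U|$, or zero if $U$ is empty. Averaging over $i$, and using exchangeability and (F2),
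$$\int\theta_L^2\,dD\le\int\theta_L\,dD\le\frac{2k}{m+1}\le\frac1{20K}.$$

Define $\Phi(L)=\mathbb E_Z\ln|V_L(Z)|$. By (F1), $\Phi(\emptyset)\le k\ln(40eK)$. There are countably many lists of stream indices. So by soundness and Fubini's theorem, almost surely every list $L$ considered in Lemma 1 has the property that $V_L(Z)$ contains the true labeling for almost every $Z$. Hence $\Phi(L)\ge0$.

Finally, put $L'=L+(x,y)$. The label $y$ is ruled out exactly when $\sigma\notin V_{L'}(Z)$. Since $1-q\le-\ln q$,
$$p_L(x,y)=\mathbb E_Z\Big[1-\frac{|V_{L'}(Z)|}{|V_L(Z)|}\Big]\le\Phi(L)-\Phi(L').\qquad\square$$

*Proof (Theorem 2(a)).* Let $k=10s$. The *score* of a labeled $k$-tuple is the expected fraction of its entries that $A$ misclassifies after training on $s$ entries drawn uniformly with replacement. It can be computed exactly by finitely many calls to $A$. Let $g$ return the first labeling of maximum score.

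Under a uniformly random labeling, the label of each entry that was not drawn is independent of the output of $A$. So the maximum score is at least $\frac12(1-s/k)=0.45$. The true labeling has score at most $1/3$. Thus $g$ is sound, and Lemmas 1 and 2 apply. □

*Proof (Theorem 2(b)).* Let $\mathrm{opt}(L)$ be the least number of mistakes that a member of the class $C$ makes on $L$. The judge forms a list $Z$ of $m=\lceil20\kappa^2dK\rceil$ fresh examples with independent uniformly random labels. It rules out $y$ if
$$\mathrm{opt}(L+Z+(x,y))>\mathrm{opt}(L+Z).$$
This takes three oracle calls, and at most one label is ruled out.

Let $\Phi(L)=m/2-\mathbb E_Z\,\mathrm{opt}(L+Z)$. Adding an example raises $\mathrm{opt}$ by zero or one, so $p_L(x,y)=\Phi(L)-\Phi(L+(x,y))$. If $L$ is correctly labeled, $h^*$ makes $m/2$ mistakes on $L+Z$ in expectation, so $\Phi(L)\ge0$. By (F3), $\Phi(\emptyset)\le\frac\kappa2\sqrt{dm}=O(d\sqrt K)$.

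To bound indecision, fix $L$ and write $\theta=\theta_L$. Let $Z'$ consist of $m+1$ independent pairs $(z_i,\sigma_i)$ as above, and let $\hat h$ minimize the number of mistakes on $L+Z'$. Let $\xi_i$ indicate that the judge rules out $\sigma_i$ at $z_i$ when it uses the other $m$ pairs.

If $\xi_i=0$, then adding the $i$th pair does not raise the optimum, which forces $\hat h(z_i)=\sigma_i$. So $\sigma_i\hat h(z_i)\ge1-2\xi_i$. Also $\mathbb E[\xi_i\mid z_i]=(1-\theta(z_i))/2$. By (F3) and Jensen's inequality,
$$(m+1)\int\theta^2dD=\mathbb E\sum_i\theta(z_i)(1-2\xi_i)\le\mathbb E\sup_{h\in C}\sum_i\sigma_i\theta(z_i)h(z_i)\le\kappa\Big(d(m+1)\int\theta^2dD\Big)^{1/2}.$$
Hence $\int\theta^2dD\le\kappa^2d/(m+1)\le1/(20K)$, and Lemma 1 applies. □

## B Proof of Theorem 1

Definition 1 gives no sample size that works for all distributions, so the rule used for Theorem 2(a) need not be sound. We repair it by mixing some fixed, correctly labeled examples into the training data. Lemma 3 shows that a random choice of these examples succeeds with positive probability. The reduction then tries many choices.

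A *shape* is a finite sequence $(n_1,\dots,n_j)$ of positive integers. It determines weights $\gamma_1=1$ and $\gamma_{i+1}=\gamma_i/(100n_i)$. A *context* for the shape consists of correctly labeled tuples $T_1,\dots,T_{j-1}$, where $T_i$ has $10n_i$ entries.

Given a context, define the score of a labeled tuple $T_j$ of length $10n_j$ as follows. Train $A$ on $n_j$ independent draws from the distribution proportional to $\sum_{i\le j}\gamma_i\,\mathrm{Unif}(T_i)$. The score is the expected fraction of $T_j$ that is misclassified. The *rule of the context* returns the first labeling of maximum score. As in Appendix A, that score is at least $0.45$.

**Lemma 3.** *If $A$ has a rate on $h^*$, then for every $D$ there is a shape such that a context drawn i.i.d. from $D$ has a sound rule with positive probability.*

*Proof.* Suppose not. Call $(T_1,\dots,T_j)$ *generic* if, for every $l>j$ and all $n_{j+1},\dots,n_l$, extending it by random tuples $T_{j+1},\dots,T_{l-1}$ gives a sound rule for the shape $(n_1,\dots,n_l)$ with probability zero. By assumption the empty sequence is generic. There are countably many shapes, so by Fubini's theorem almost every extension of a generic sequence by one tuple is generic.

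We construct an infinite sequence of tuples. Given a generic $(T_1,\dots,T_{j-1})$, choose $n_j\ge j$ with $R(n_j)<\gamma_j/10$. This is possible because $\gamma_j$ depends only on the earlier $n_i$. The rule for the shape $(n_1,\dots,n_j)$ is not sound. So with positive probability, the true labeling of a random $T_j$ has score at least $0.45$. Choose such a $T_j$ that keeps the sequence generic.

Let $Q$ be proportional to $\sum_{i\ge1}\gamma_i\,\mathrm{Unif}(T_i)$. It has countable support, and its $j$th component has weight at least $\gamma_j/2$. When trained on $n_j$ draws from the first $j$ components, $A$ misclassifies at least a fifth of $T_j$ with probability at least $(0.45-0.2)/0.8>0.31$. A sample of size $n_j$ from $Q$ uses a later component with probability at most $n_j\sum_{i>j}\gamma_i<0.02$.

Therefore, on $n_j$ examples from $Q$, the error of $A$ is at least $\gamma_j/10>R(n_j)$ with probability greater than $1/4$. This holds for every $j$, contradicting Definition 1. □

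Fix an efficiently computable list of shapes in which every shape occurs infinitely often. Let $N=t2^t$, or $N=t^{c+1}$ for the polynomial-time version.

---

**Algorithm 2** The Reduction $W$, with budget $t$.

Let $J=\lceil\ln(t+1)\rceil$ and $r=\lfloor t/J^2\rfloor$.

1. For $i=1,\dots,J$, using fresh examples:
   - Draw a context for the $i$th shape, request its labels, and let $g_i$ be its rule.
   - Run Algorithm 1 for $2it$ rounds, with $K=16i^3$ and the judge built from $g_i$ in Lemma 2.
   - If this would take more than $t/(4i^2)$ requests or $t^2$ steps, abandon it and let $f_i$ be constant. Otherwise let $f_i$ be the output of $B$ on the last $it$ stream examples, with the labels produced by Algorithm 1.
2. Draw $N$ fresh examples. For each pair $f_i,f_j$ that disagree on at least $r$ of them, request the labels of the first $r$ such examples. A classifier *loses* this comparison if it errs on more than $3r/5$ of them.
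3. Return a classifier that loses no comparison, or $f_1$ if there is none.

---

*Proof (Theorem 1).* Steps 1 and 2 each use at most $t/2$ labels, and the running time is $O(Jt^2+J^2N)$. Below, $o(1)$ denotes quantities that tend to zero as $t\to\infty$ and do not depend on $\epsilon$.

*Selection.* Let $f$ be a classifier of least error among the $f_i$. Where it disagrees with any other, it is wrong with conditional probability at most $1/2$. By Hoeffding's inequality it loses some comparison with probability at most $Je^{-r/50}$.

Now suppose $\mathrm{er}(f_i)>2\,\mathrm{er}(f)+4t/N$. Then $D(f_i\ne f)>4t/N$, so by a Chernoff bound the two are compared, except with probability $e^{-t}$. Where they disagree, $f_i$ is wrong with conditional probability more than $2/3$. It therefore survives the comparison with probability at most $e^{-2r/225}$. Altogether, with probability $1-o(1)$ the returned classifier has error at most
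$$2\min_i\mathrm{er}(f_i)+4t/N.\tag{B.1}$$

*Simulation.* Fix an integer $K_0$. The contexts are independent and their laws do not depend on $t$, so we may regard them as drawn in advance for all $i$. By Lemma 3, almost surely there are two indices $i_1,i_2\ge K_0$ that have the shape given by that lemma and have sound rules. Take the first two, and condition on the contexts. For $i\in\{i_1,i_2\}$ we have $i\le J$ once $t$ is large, and each of the following holds with probability $1-o(1)$.

- *The limit on requests is respected.* The context has fixed size. By Lemma 1 the conditional request probabilities over the $2it$ rounds sum to at most $t/(8i^2)$. The claim follows from Azuma's inequality.
- *The limit on steps is respected.* The list $L$ is almost surely bounded over the infinite run. So the work is $O(t\log t)$, with an almost surely finite constant.
- *The last $it$ labels are all correct.* The probability of an error after round $it$ is at most a tail of the convergent series bounded in Lemma 1.

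On these events $f_i$ equals $f_i^\circ$, the output that $B$ would produce from the same examples with their true labels. The classifiers $f_{i_1}^\circ$ and $f_{i_2}^\circ$ are independent. If $K_0t\ge S_B(\epsilon,\delta)$, each has error greater than $\epsilon$ with probability at most $\delta$. Removing the conditioning by dominated convergence gives
$$\mathbb P\big(\min_i\mathrm{er}(f_i)>\epsilon\big)\le\delta^2+o(1).$$

*Conclusion.* Let $\tau(\epsilon)=\log_2(4/\epsilon)$, or $\tau(\epsilon)=(4/\epsilon)^{1/c}$ in the polynomial-time version. Then $4t/N\le\epsilon$ whenever $t\ge\tau(\epsilon)$. Since $\delta^2<\delta$, the last display and (B.1) give a $t_0$, depending on $K_0$ but not on $\epsilon$, such that
$$S_W(3\epsilon,\delta)\le\frac{S_B(\epsilon,\delta)}{K_0}+\tau(\epsilon)+t_0.$$
For small $\epsilon$ we have $t_0\le\tau(\epsilon)$, and $K_0$ was arbitrary. □

*Proof (Corollary 1).* In Step 1, replace $B$ by the one-inclusion predictor [12, 5] for $g_i$. Given $n$ training examples and a point $x$, it arranges the $n+1$ points by a random permutation drawn once, forms their set of admissible labelings, and orients its edges as in (F2). If two admissible labelings agree with the training labels, it predicts according to the head of the edge between them. If just one does, it predicts according to that one. Otherwise it predicts $+1$.

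When $g_i$ is sound and has arity $k$, the true labeling is admissible almost surely, and by exchangeability the expected error is at most $k/(n+1)$. The indices $i_1,i_2$ above have a shape that does not depend on $K_0$. So the same proof applies with $k/(\epsilon\delta)$ in place of $S_B(\epsilon,\delta)$. □

## C A Rate Under One Distribution Is Not Enough

Let $q_j=2^{10j^2}$, and let $D$ be the uniform product measure on $\mathcal X=\prod_{j\ge1}\{1,\dots,q_j\}$. For $a\in\mathcal X$, let $h_a(x)=+1$ if and only if $x_j=a_j$ for some coordinate $j$.

*A passive learner with sample complexity $O(1/\epsilon)$.* Having guessed $a_1,\dots,a_{j-1}$, find the first positive example that these guesses do not explain, and guess that $a_j$ is its $j$th coordinate. Stop when no such example remains, and predict $+1$ on the points that match some guess.

Along an infinite sample, some guess is wrong with probability at most $\sum_j2q_j/q_{j+1}<0.01$. If all guesses are right and $n\ge20q_j$, then the first $j$ of them are made, except with probability $\sum_{i\le j}e^{-n/(2q_i)}<0.01$. The error is then at most $2/q_{j+1}$. Taking the largest $j$ with $q_j\le2/\epsilon$ shows that $40/\epsilon$ examples suffice with probability $0.98$.

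This learner can be made consistent under every distribution. Hold out half the sample, and switch to a universally consistent rule [6] whenever the holdout error exceeds $n^{-1/4}$. Its sample complexity under $D$ at $\delta=1/4$ remains $O(1/\epsilon)$.

*No active learner achieves $o(1/\epsilon)$.* Draw $a$ at random, fix $j$, and condition on all coordinates except $a_j$. Run the learner with budget $\lfloor q_j/10\rfloor$ on the target obtained by ignoring coordinate $j$. For at least nine tenths of the values of $a_j$, the run on $h_a$ is identical. Its output is within $1/(2q_j)$ of $h_a$ for at most one value of $a_j$.

So the error exceeds $1/(2q_j)$ with probability at least $0.8$, on average over $a$. For each $j$, the set of $a$ for which this probability exceeds $1/4$ therefore has measure greater than $1/2$. Some $a$ lies in infinitely many of these sets, and for that target the sample complexity at $\delta=1/4$ is not $o(1/\epsilon)$. □
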